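# Sharp Sample-Size Thresholds for Efficient Identification of Hidden Markov Models with an Ill-Conditioned Known Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many observations $N$ are needed to estimate the transition matrix of a hidden Markov model at the Cramér–Rao bound when the known observation matrix has a small least singular value $\sigma$. The alphabets are fixed, and all transition and observation probabilities have a known positive lower bound. The estimator of Mattila, Rojas, Krishnamurthy and Wahlberg fits pair frequencies and then takes one Newton–Raphson step, here in the entries of the transition matrix. We prove that it is efficient whenever $N\sigma^{10}\to\infty$. A Gauss–Newton step lowers the exponent to 8. Combined with a new convex first step, it lowers the exponent to 4 and still uses only two passes over the data. With at least three states and equally many outputs, all three exponents are sharp, and no estimator improves on 4.

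## I. Introduction

The transition matrix of a *hidden Markov model* (HMM) with a known sensor can be identified without iterative likelihood maximization. Mattila et al. [1] showed that a convex moment fit followed by one Newton–Raphson step is asymptotically efficient. Their theorem concerns a fixed system with a full-rank sensor and does not say when the asymptotic regime begins. In their five-state simulations, it began at about $10^5$ observations.

This letter determines how that threshold depends on the least singular value $\sigma$ of the sensor. A small $\sigma$ arises, for example, when two states have similar output distributions. The moment fit is consistent once $N\gg\sigma^{-4}$, and one might expect the Newton–Raphson step to work from the same point. It needs far more data, but the loss can be avoided.

For fixed alphabets and probabilities bounded away from zero, our contributions are:

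- a proof that the estimator of [1], parametrized by the entries of the transition matrix, is efficient when $N\sigma^{10}\to\infty$;
- a family of square sensors, for any number of states from three upwards, on which the exponent 10 is necessary for almost every transition matrix, even though the Hessian is negative definite;
- a two-pass estimator that is efficient when $N\sigma^4\to\infty$, a condition needed in the worst case for consistency alone.

Section II poses the problem and Section III defines the estimators. Section IV gives the main theorem and Section V the lower bounds. The longer proofs are in the appendices.

### Related Work

Likelihood asymptotics for a fixed HMM are covered in [2], and one-step estimators in [3, Sec. 5.7]. Moment methods have error bounds polynomial in $1/\sigma$ [4], [5], and correlations at longer lags are used in [6]. Those bounds do not address efficiency. Minimax rates for two-state HMMs close to independence are derived in [7], and our consistency lower bound is an elementary argument of that kind. The asymptotic efficiency of moment methods in weak-signal Gaussian latent-variable models is studied in [8]. We know of no earlier sharp threshold in $\sigma$ for efficient HMM identification.

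Several ingredients are borrowed. The outer-product update is from [9]. Andrews and Mikusheva [10] observed that outer-product and Hessian information can differ under weak identification. The linear relations in our first step are familiar from realization theory [11]. The invariance behind our example is the known ambiguity of states with equal output laws [12], [13]. We also use a matrix inequality of Bochi [14].

## II. Preliminaries and Problem Formulation

Distributions are row vectors, and $\mathbf 1$ is the column of ones. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The length of a word $w$ is $|w|$.

### A. Problem Formulation

The HMM has states $x_k\in\{1,\dots,X\}$ and observations $y_k\in\{1,\dots,Y\}$, with $Y\ge X$. The transition matrix $P$ is unknown. The observation matrix $B$, the initial distribution $\pi_0$, and a lower bound $\varepsilon>0$ on the entries of $P$ and $B$ are known. Let $\sigma\in(0,1]$ be the $X$th singular value of $B$.

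Write $\pi$ for the stationary distribution, $p(w)$ for the stationary probability of a word $w$, and $D_y$ for the diagonal matrix formed from column $y$ of $B$. Perturbations of $P$ lie in $\mathcal T=\{\Delta:\Delta\mathbf 1=0\}$, on which we use orthonormal coordinates.

Let $q_k^\Delta(y)$ be the probability that $y_k=y$ given $y_0,\dots,y_{k-1}$, computed under $P+\Delta$. Put $q_k=q_k^0$. Dots denote directional derivatives at $\Delta=0$. The score increments and the Fisher information are

$$S_k(h)=\frac{\dot q_k(h)}{q_k}(y_k),\qquad \mathcal I(h,h')=\lim_{k\to\infty}\mathbb E\,S_k(h)S_k(h'),\qquad \|h\|_{\mathcal I}^2=\mathcal I(h,h).$$

The model may vary with $N$. An estimator $\hat P$ based on $y_0,\dots,y_N$ is *efficient* along a sequence of models if

$$\hat P-P\to_p0\qquad\text{and}\qquad \sqrt N\,\mathcal I^{1/2}(\hat P-P)\to_d\mathcal N(0,I).$$

For a fixed model, this is the conclusion of [1, Theorem 1].

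**Problem 1.** For which exponents $\varkappa$ does $N\sigma^{\varkappa}\to\infty$ guarantee that the estimator of [1] is efficient? What is the least exponent attained by any estimator?

## III. Two-Step Algorithms

### Step 1. Initial Method of Moments Estimate

Let $\hat M$ be the matrix of empirical frequencies of consecutive pairs. The first step of [1] minimizes $\|\hat M-B^TAB\|_F^2$ subject to

$$A\ge0,\qquad \mathbf 1^TA\mathbf 1=1,\qquad A\mathbf 1=A^T\mathbf 1\ge(\varepsilon/2)\mathbf 1,$$

and returns $\hat P_{\rm MM}=\operatorname{diag}(\hat A\mathbf 1)^{-1}\hat A$. The last inequality is our choice of the polytopic bound in [1].

Our alternative uses longer words. For $|w|=n$, define a row vector and a column vector under stationarity by

$$[L_w]_i=\Pr[y_{-n}\cdots y_{-1}=w,\ x_0=i],\qquad [R_w]_i=\Pr[y_1\cdots y_n=w\mid x_0=i].$$

They satisfy

$$L_{wy}=L_wD_yP,\qquad R_{yw}=PD_yR_w.\tag{1}$$

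Let $U_y$ be row $y$ of the pseudo-inverse of $B$. Then $\|U_y\|\le1/\sigma$, and

$$L_w=\sum_yp(wy)U_y,\qquad \pi=L_\emptyset,\qquad R_w=\operatorname{diag}(\pi)^{-1}\sum_yp(yw)U_y^T.\tag{2}$$

Form $\hat L_w$ and $\hat R_w$ by inserting empirical word frequencies in (2). In the denominator, clip the estimate of $\pi$ below at $\varepsilon/2$. The *long-moment estimate* $\hat P_{\rm LM}$ is a solution of the convex quadratic program

$$\min_{Q\ge0,\ Q\mathbf 1=\mathbf 1}\ \sum_{|w|<n_0}\sum_y\Big(\|\hat L_{wy}-\hat L_wD_yQ\|^2+\|\hat R_{yw}-QD_y\hat R_w\|^2\Big).\tag{3}$$

The integer $n_0$ comes from Lemma 1 below and depends only on $X$ and $\varepsilon$. The size of (3) is therefore independent of $N$ and $\sigma$.

### Step 2. Single Likelihood Update

Evaluate the following at an initial estimate $\hat P=P+e$:

$$g_e=\frac1N\sum_{k=1}^N\nabla\log q_k^e(y_k),\qquad H_e=\frac1N\sum_{k=1}^N\nabla^2\log q_k^e(y_k),$$

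$$J_e=\frac1N\sum_{k=1}^N\nabla\log q_k^e(y_k)\,\nabla\log q_k^e(y_k)^T.$$

This takes one further pass over the data. The Newton–Raphson and Gauss–Newton updates are

$$\mathrm{NR}(\hat P)=\hat P-H_e^{-1}g_e,\qquad \mathrm{GN}(\hat P)=\hat P+J_e^{-1}g_e.$$

No damping or regularization is used. If the matrix is singular, $\hat P$ is returned. The estimator of [1], in this parametrization, is $\mathrm{NR}(\hat P_{\rm MM})$.

## IV. Analysis

**Assumption 1.** The numbers $X,Y,\varepsilon$ are fixed. All entries of $P$ and $B$ are at least $\varepsilon$, and $\sigma>0$. Subject to this, $P$, $B$ and $\pi_0$ may depend on $N$.

Positive constants $c,C$ depend only on $X,Y,\varepsilon$ and may change between occurrences.

The analysis rests on a norm intermediate between the Frobenius and Fisher norms. Define the stationary filters and backward vectors

$$\alpha_{wy}=\frac{L_wD_y}{p(wy)},\qquad \beta_{yw}=\frac{D_yR_w}{p(yw)},\qquad \alpha_\emptyset=\pi,\qquad\beta_\emptyset=\mathbf 1,$$

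and put

$$\|\Delta\|_*=\sup_v\|\alpha_v\Delta\|+\sup_v\|\Delta\beta_v\|.$$

**Lemma 1.** There is an $n_0=n_0(X,\varepsilon)$ such that, for all $\Delta\in\mathcal T$,

$$\|\Delta\|_*\le C\max_{|w|<n_0,\ y}\big(\|L_wD_y\Delta\|+\|\Delta D_yR_w\|\big).\tag{4}$$

Moreover,

$$c\sigma\|\Delta\|_F\le\|\Delta\|_*\le C\|\Delta\|_F,\qquad c\sigma\|\Delta\|_*\le\|\Delta\|_{\mathcal I}.\tag{5}$$

The proof is in Appendix A. In this norm, the long-moment estimate gains a factor of $\sigma$.

**Lemma 2.** We have

$$\|\hat P_{\rm MM}-P\|_*=O_p(\sigma^{-2}N^{-1/2}),\qquad \|\hat P_{\rm LM}-P\|_*=O_p(\sigma^{-1}N^{-1/2}).$$

*Proof.* The chains mix uniformly, so frequencies of words of bounded length have error $O_p(N^{-1/2})$.

The true $A=\operatorname{diag}(\pi)P$ is feasible for the pair fit. Hence

$$\sigma^2\|\hat A-A\|_F\le\|B^T(\hat A-A)B\|_F\le2\|\hat M-B^TAB\|_F.$$

Row normalization is Lipschitz on the feasible set, which gives the first claim.

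By (2), the vectors $\hat L_w,\hat R_w$ have error $O_p(\sigma^{-1}N^{-1/2})$. The residuals in (3) are of this order at $Q=P$, and so also at the minimizer. Since $Q$ is bounded, they keep this order when the hats are removed. Subtract (1) and apply (4). ∎

**Lemma 3.** Suppose that $\|\hat P-P\|_*=O_p(\eta)$, where $\eta\ge\sigma^{-1}N^{-1/2}$.

1. If $\sqrt N\eta^2\to0$, then $\mathrm{GN}(\hat P)$ is efficient.
2. If $\sqrt N\eta^2/\sigma\to0$, then $\mathrm{NR}(\hat P)$ is efficient.

*Proof (outline).* Apart from a transient, $q_k^\Delta$ differs from its linearization by $O(\|\Delta\|_*^2)$. The Gauss–Newton step therefore has a remainder of Fisher norm $O_p(\eta^2)$. The Hessian contains an additional product of a prediction error and a second derivative, which costs another factor $1/\sigma$ by (5). Appendix B gives the full proof. ∎

**Theorem 1.** Under Assumption 1, each estimator below is efficient along every sequence of models with $N\sigma^{\varkappa}\to\infty$.

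| Estimator | Exponent $\varkappa$ |
|---|---|
| $\mathrm{NR}(\hat P_{\rm MM})$, from [1] | 10 |
| $\mathrm{GN}(\hat P_{\rm MM})$ | 8 |
| $\mathrm{GN}(\hat P_{\rm LM})$ | 4 |

If $Y=X\ge3$ and $\varepsilon<1/X$, each condition is sharp. That is, whenever $s_N\to0$ and $Ns_N^{\varkappa}\not\to\infty$, there is a sequence of models with $\sigma\ge s_N$ along which the estimator is not efficient. For $\varkappa=4$, this converse holds for every estimator.

*Proof.* For sufficiency, insert the rates of Lemma 2 in Lemma 3. The converse is proved in Section V. ∎

The same lemmas show that exponent 6 suffices for $\mathrm{NR}(\hat P_{\rm LM})$. We do not claim that 6 is sharp.

## V. Lower Bounds

Let $Y=X\ge3$ and $\varepsilon<1/X$. For column vectors, write $\langle f,g\rangle=f^Tg/X$ and $f\otimes g=fg^T/X$. Put

$$u=(1,\dots,1,0)^T,\qquad z=\frac{(1,\dots,1,1-X)^T}{\sqrt{X-1}},\qquad a=\sqrt{X/2}\,(1,-1,0,\dots,0)^T.$$

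The vectors $\mathbf 1,z,a$ are orthonormal. Consider the sensors

$$B_\sigma=\mathbf 1\otimes\mathbf 1+b\,z\otimes z+\sigma W,\qquad W=I-\mathbf 1\otimes\mathbf 1-z\otimes z,\tag{6}$$

where $b>0$ is fixed and small enough that all entries of $B_0$ exceed $\varepsilon$. For small $\sigma>0$, the least singular value of $B_\sigma$ is $\sigma$. When $X=3$, this is a sensor with two nearly equal rows.

**Theorem 2.** Use the sensors (6) with $\sigma\to0$. For Lebesgue-almost every fixed $P$ with entries above $\varepsilon$, and every $\pi_0$, the following hold.

1. If $N\sigma^8\to\infty$ and $N\sigma^{10}=O(1)$, then $\mathrm{NR}(\hat P_{\rm MM})$ is not efficient. Nevertheless, its Hessian is negative definite with probability tending to one.
2. If $N\sigma^8\to\infty$ and $N\sigma^{10}\to0$, then its Frobenius error has exact order $\sigma^{-6}/N$ in probability. The Cramér–Rao level $(\operatorname{tr}\mathcal I^{-1}/N)^{1/2}$ is $O(\sigma^{-1}N^{-1/2})$, so their ratio diverges.
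3. If $N\sigma^6\to\infty$ and $N\sigma^8=O(1)$, then $\mathrm{GN}(\hat P_{\rm MM})$ is not efficient.

*Proof (outline).* The pair estimate has error of order $\eta=\sigma^{-2}N^{-1/2}$. At $\sigma=0$, certain similarity transformations of $P$ preserve the output law. Along them, the information is $O(\sigma^2)$, while a mixed third derivative of the likelihood stays away from zero. Newton–Raphson then moves by $\eta^2/\sigma^2$ in a direction whose standard deviation is of order $1/(\sigma\sqrt N)$. Appendix C gives the full proof. ∎

In [1], outliers in the simulations were traced to Hessians that were not negative definite. Theorem 2 shows that checking definiteness does not certify efficiency.

*Proof of the converse in Theorem 1.* Pass to a subsequence on which $Ns_N^{\varkappa}\le K$ for some $K>0$, and take $\sigma=(K/N)^{1/\varkappa}$. For $\varkappa=10$ and $\varkappa=8$, apply Theorem 2.

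For $\varkappa=4$, take $b=\sigma$ in (6), a uniform initial distribution, and $P_\rho=\mathbf 1\otimes\mathbf 1+\rho\,a\otimes a$ with a small fixed $\rho>0$. Let $r_k$ be the predictive mean of $a(x_k)$. A Bayes update changes any distribution by $O(\sigma)$, so $|r_{k+1}|\le\rho(|r_k|+C\sigma)$. Consequently,

$$q_k(y)=\frac{1+\sigma r_ka_y}{X}=\frac1X+O(\sigma^2).$$

Under $P_0$, the observations are independent and uniform. The Kullback–Leibler divergence between the two data laws is thus $O(N\sigma^4)=O(1)$. No test separates them with vanishing errors, so no estimator is consistent at both $P_0$ and $P_\rho$. ∎

## VI. Conclusion

For fixed alphabets and uniformly positive probabilities, the estimator of [1] is efficient once $N\gg\sigma^{-10}$. A modified two-pass procedure is efficient once $N\gg\sigma^{-4}$. For square sensors with at least three states, the first threshold is exact and the second is optimal among all estimators. We have not optimized the dependence on $X$ and $\varepsilon$, and the word length $n_0$ given by the proof may be large.

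## Appendix A. Proof of Lemma 1

For a word $w=w_1\cdots w_n$, put $A_w=PD_{w_1}\cdots PD_{w_n}$ and $\Phi_w(\mu)=\mu A_w/(\mu A_w\mathbf 1)$. Then $\Phi_w(\alpha_v)=\alpha_{vw}$. For any distributions $\mu,\mu'$, positivity and standard filter forgetting [2, Sec. 4.3] give

$$\frac{\mu A_w\mathbf 1}{\mu'A_w\mathbf 1}\le\frac1\varepsilon,\qquad \|\Phi_w(\mu)-\Phi_w(\mu')\|_1\le2(1-\varepsilon)^{|w|}.\tag{7}$$

Fix $\gamma=(1-\varepsilon^2)^{1/X}$. We need forgetting relative to the set of filters, which may be very thin.

**Lemma 4.** For all words $v,w$ and every complex matrix $\Delta$,

$$\|(\alpha_{vw}-\alpha_w)\Delta\|\le C\gamma^{|w|}\sup_{v'}\|\alpha_{v'}\Delta\|,\qquad \|\Delta(\beta_{wv}-\beta_w)\|\le C\gamma^{|w|}\sup_{v'}\|\Delta\beta_{v'}\|.$$

Here $C$ depends only on $X$ and $\varepsilon$.

*Proof.* We use the following observation from [14]. Suppose that $d$ operators on a $d$-dimensional space are bounded by $K$ in one norm and by $\delta$ in another. Then their product is bounded by $C_dK^{d-1}\delta$ in the first norm.

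To see this, use John's theorem to make both norms Euclidean, at a cost depending only on $d$. Choose a basis orthonormal for the first norm and orthogonal for the second, ordered by increasing length in the second. For operators acting on rows, each entry $(i,j)$ with $j\ge i$ is then at most $\delta$ in modulus. A sequence of $d+1$ indices cannot be strictly decreasing, so every term of the matrix product contains such an entry.

Now let $V$ be the span of the filters $\alpha_v$, of dimension $d\le X$. Let $|\cdot|_V$ be the norm whose unit ball is their closed absolutely convex hull. Given filters $\alpha,\alpha'$ and a word $w$, define

$$Q=\frac{A_w\,(I-\mathbf 1\Phi_w(\alpha'))}{\alpha A_w\mathbf 1}.$$

For every distribution $\mu$,

$$\mu Q=\frac{\mu A_w\mathbf 1}{\alpha A_w\mathbf 1}\big(\Phi_w(\mu)-\Phi_w(\alpha')\big).$$

Thus $Q$ preserves $V$ and maps $\alpha-\alpha'$ to $\Phi_w(\alpha)-\Phi_w(\alpha')$. By (7), it has norm at most $2/\varepsilon$ for $|\cdot|_V$ and at most $(2/\varepsilon)(1-\varepsilon)^{|w|}$ for $\|\cdot\|_1$.

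Split $w$ into $d$ pieces, each of length at least $\lfloor|w|/d\rfloor$. Then $\alpha_{vw}-\alpha_w=(\alpha_v-\pi)Q_1\cdots Q_d$ for operators of the above form. The observation gives $|\alpha_{vw}-\alpha_w|_V\le C\gamma^{|w|}$, which proves the first claim.

The vectors $\beta_v^T\operatorname{diag}(\pi)$ are the filters of the reversed chain, with $v$ read backwards. Its transition probabilities are at least $\varepsilon^2$, so the second claim follows in the same way. ∎

Choose $n_0$ so that $C\gamma^{n_0}\le1/2$ in Lemma 4. Each supremum in $\|\Delta\|_*$ is then at most twice the corresponding maximum over $|v|\le n_0$. The empty word may be omitted, since $\alpha_\emptyset$ and $\beta_\emptyset$ are averages of the one-letter vectors. As $p(v)\ge\varepsilon^{|v|}$, this proves (4).

The vectors $\alpha_v$ and $\beta_v$ are bounded, because $\alpha_v\mathbf 1=\pi\beta_v=1$. Also, $p(y)\beta_y$ is column $y$ of $B$, and $\|\Delta B\|_F\ge\sigma\|\Delta\|_F$. These facts give the first part of (5), for complex $\Delta$ as well.

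For the second part, fix the model and a word $v$ with $|v|\le n_0+1$. Its count in $N$ observations has variance at most $CN$, and the derivative of its mean in direction $\Delta$ is $N\dot p(v)+O(1)$. The Cramér–Rao inequality, as $N\to\infty$, gives $|\dot p(v)|\le C\|\Delta\|_{\mathcal I}$. By (2),

$$\|\dot L_w\|+\|\dot R_w\|\le C\sigma^{-1}\|\Delta\|_{\mathcal I},\qquad |w|\le n_0.$$

Differentiating (1) yields

$$L_wD_y\Delta=\dot L_{wy}-\dot L_wD_yP,\qquad \Delta D_yR_w=\dot R_{yw}-PD_y\dot R_w.$$

Now apply (4). ∎

## Appendix B. Proof of Lemma 3

### A. Expansion of the predictor

Put $\kappa_k=1+\gamma^{k/2}/\sigma$.

**Lemma 5.** For every observation sequence, $q_k^\Delta(y)$ is holomorphic in complex $\Delta$ with $\Delta\mathbf 1=0$ and $\|\Delta\|_F\le c$. On this set,

$$|q_k^\Delta-q_k|\le C\|\Delta\|_*,\qquad |q_k^\Delta-q_k-\dot q_k(\Delta)|\le C\kappa_k\|\Delta\|_*^2.$$

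*Proof.* Let $\mu_t^\Delta$ be the filter at time $t$ under $P+\Delta$, started from $\pi_0$. Put $d_t=\mu_t^\Delta-\mu_t$ and $\nu_k^\Delta=\mu_{k-1}^\Delta(P+\Delta)$. Note that $d_0=0$.

Fix $k$ and a vector $f$ with $\|f\|_\infty\le1$. For $t<k$, let $w=y_{t+1}\cdots y_{k-1}$ and define

$$K_t=\frac{D_{y_{t+1}}P\cdots D_{y_{k-1}}P}{p(w)},\qquad f_t=K_t\big(f-(\nu_kf)\mathbf 1\big).$$

Then $K_t\mathbf 1=\beta_w$, $\mu_tPf_t=0$ and $\mu_tP\beta_w\ge\varepsilon$. Each entry of $f_t$ is an entry of $\beta_w$ times a difference of two predictions of $f(x_k)$. Hence (7) gives $\|f_t\|\le C\gamma^{k-t}$.

Replacing $P$ by $P+\Delta$ one transition at a time gives the telescoping identity

$$\begin{aligned}(\nu_k^\Delta-\nu_k)f&=\sum_{t<k}\left[\frac{\mu_t^\Delta(P+\Delta)f_t}{\mu_t^\Delta(P+\Delta)\beta_w}-\frac{\mu_t^\Delta Pf_t}{\mu_t^\Delta P\beta_w}\right]\\&=\sum_{t<k}\frac{\mu_t^\Delta\Delta f_t-(\mu_t^\Delta\Delta\beta_w)(d_tPf_t)/(\mu_t^\Delta P\beta_w)}{\mu_t^\Delta(P+\Delta)\beta_w}.\end{aligned}\tag{8}$$

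As long as $\|\Delta\|_F$ and the earlier $\|d_t\|$ are small, these denominators and that of the next Bayes update have modulus at least $\varepsilon/2$. Therefore

$$\|d_k\|\le C\sum_{t<k}\gamma^{k-t}\big(\|\mu_t\Delta\|+\|\Delta\|_F\|d_t\|\big).$$

For small $c$, induction gives $\|d_k\|\le C\|\Delta\|_F$. This justifies the denominator bounds for all $k$ and proves holomorphy.

By (7) and (5),

$$\|\mu_t\Delta\|\le\|\Delta\|_*+C\gamma^t\|\Delta\|_F\le C\kappa_t\|\Delta\|_*.$$

Since $\sum_{t<k}\gamma^{k-t}\kappa_t\le C\kappa_k$, the same induction gives $\|d_k\|\le C\kappa_k\|\Delta\|_*$.

Finally, let $f$ be column $y$ of $B$, so that $\nu_k^\Delta f=q_k^\Delta(y)$. In this case

$$f_t=\frac{p(wy)}{p(w)}(\beta_{wy}-\beta_w)+(\pi f_t)\beta_w.$$

Lemma 4 gives $\|\Delta f_t\|\le C\gamma^{k-t}\|\Delta\|_*$. Term $t$ of (8) is thus $O(\gamma^{k-t}\|\Delta\|_*)$. It differs from the linear expression $\mu_t\Delta f_t/(\mu_tP\beta_w)$ by at most

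$$C\gamma^{k-t}\|\Delta\|_*\big(\|d_t\|+\|\Delta\|_*\big).$$

Summing over $t$ proves both bounds. ∎

### B. The score at the true parameter

Consider two histories with the same last $m$ observations. Their lengths and initial distributions may differ. By (7), their predictors differ by $O(\gamma^m)$ for small real $\Delta$. By Lemma 5, both are bounded on a fixed complex ball. Central differences with step of order $\gamma^{m/4}$ then show that their first two derivatives at zero differ by $O(\gamma^{m/2})$ in Frobenius-unit directions. We call this *derivative forgetting*.

Suppose that $N\sigma^4\to\infty$, and take a deterministic $h$ with $\|h\|_{\mathcal I}=1$. By (5), $\|h\|_F\le C\sigma^{-2}$, so $|S_k(h)|\le C\sigma^{-2}=o(\sqrt N)$. Derivative forgetting and mixing of the chain give a fixed $\gamma_1<1$ such that

$$\big|\mathbb E[S_{k+m}(h)^2\mid y_0,\dots,y_k]-1\big|\le C\gamma_1^m\sigma^{-4}.$$

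In particular, the covariance of $S_k(h)^2$ and $S_{k+m}(h)^2$ is at most $C\gamma_1^m\sigma^{-4}\,\mathbb ES_k(h)^2$. Thus $J_0(h,h)$ has mean $1+O(1/(N\sigma^4))$ and variance $O(1/(N\sigma^4))$.

A martingale array whose increments tend uniformly to zero, and whose sum of squares tends in probability to one, has a standard normal limit [15]. Polarization and the Cramér–Wold device now give

$$J_0=(1+o_p(1))\mathcal I,\qquad \sqrt N\,\mathcal I^{-1/2}g_0\to_d\mathcal N(0,I).\tag{9}$$

The first relation is between quadratic forms and is uniform over directions.

### C. Uniform control near the true parameter

From here on assume only that

$$\|e\|_*=O_p(\eta),\qquad \sigma^{-1}N^{-1/2}\le\eta=o(\sigma).\tag{10}$$

This implies $N\sigma^4\to\infty$ and $N^{-1}\sum_k\kappa_k^2=O(1)$.

Let $\lambda_\Delta=\log q_k^\Delta(y)$, with $k,y$ suppressed and primes denoting derivatives in $\Delta$. Lemma 5, (5) and Cauchy's estimates give

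$$|\lambda'_\Delta(h)|\le C\|h\|_*,\qquad |\lambda''_\Delta(h,h')|\le C\kappa_k\|h\|_*\|h'\|_*\tag{11}$$

on a complex ball $\mathcal B=\{\|\Delta\|_*\le c\sigma\}$.

For functions $\phi_k(y)$ determined by $y_0,\dots,y_{k-1}$, write

$$\mathbb E_N\phi=\frac1N\sum_k\phi_k(y_k),\qquad \bar{\mathbb E}_N\phi=\frac1N\sum_{k,y}q_k(y)\phi_k(y).$$

If $\phi$ is either $\lambda''_\Delta(h,h')$ or $\lambda'_\Delta(h)\lambda'_\Delta(h')$, then

$$\sup_{\Delta\in\mathcal B/2}|(\mathbb E_N-\bar{\mathbb E}_N)\phi|=O_p(N^{-1/2})\|h\|_*\|h'\|_*.\tag{12}$$

Indeed, at each fixed $\Delta$, martingale orthogonality gives this bound in $L^2$. The expression is holomorphic, so its value at $\Delta\in\mathcal B/2$ equals its average over $\Delta+\mathcal B/2\subset\mathcal B$. Its supremum is therefore at most a constant times its average modulus over $\mathcal B$, and taking expectations proves (12). Expansion in an Auerbach basis for $\|\cdot\|_*$ makes the bound simultaneous in $h,h'$.

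We may thus substitute the data-dependent $e$, which lies in $\mathcal B/2$ with probability tending to one.

### D. The two updates

By (11) and (5),

$$|\lambda'_e(h)-\lambda'_0(h)|\le C\kappa_k\,\frac{\|e\|_*}{\sigma}\,\|h\|_{\mathcal I}.$$

Together with (9) and (12), this gives

$$J_e=(1+o_p(1))\mathcal I,\qquad \bar{\mathbb E}_N\lambda'_e(h)^2=(1+o_p(1))\|h\|_{\mathcal I}^2.\tag{13}$$

Differentiating $\sum_yq^\Delta=1$ shows that

$$\sum_yq^\Delta\lambda'_\Delta=0,\qquad \sum_yq^\Delta(\lambda''_\Delta+\lambda'_\Delta\lambda'_\Delta)=0.$$

Also, $\lambda'_e(h)-\lambda'_0(h)=\int_0^1\lambda''_{se}(e,h)\,ds$. Applying (12), we obtain

$$g_e(h)+J_e(e,h)=g_0(h)+\frac1N\sum_{k,y}\big[q-q^e+q\lambda'_e(e)\big]\lambda'_e(h)+O_p(\eta N^{-1/2})\|h\|_*,\tag{14}$$

$$(H_e+J_e)(h,h')=\frac1N\sum_{k,y}(q-q^e)\frac{(q^e)''(h,h')}{q^e}+O_p(N^{-1/2})\|h\|_*\|h'\|_*.\tag{15}$$

The bracket in (14) is $O(\kappa_k\|e\|_*^2)$, by Lemma 5 and (11). By Cauchy–Schwarz, (13) and $q\ge\varepsilon$, the sum in (14) is $O_p(\eta^2)\|h\|_{\mathcal I}$. So is the last term, by (5) and (10). The right side of (15) is $O_p(\eta)\|h\|_*\|h'\|_*$.

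The Gauss–Newton error $e_{\rm GN}=e+J_e^{-1}g_e$ therefore satisfies

$$J_e(e_{\rm GN},h)=g_0(h)+O_p(\eta^2)\|h\|_{\mathcal I}.\tag{16}$$

If $\eta=o(\sigma^2)$, then (15) gives

$$-H_e=(1+o_p(1))\mathcal I.\tag{17}$$

The Newton–Raphson error $e_{\rm NR}=e-H_e^{-1}g_e$ then satisfies

$$\begin{aligned}-H_e(e_{\rm NR},h)&=g_e(h)+J_e(e,h)-(H_e+J_e)(e,h)\\&=g_0(h)+O_p(\eta^2)\big(\|h\|_{\mathcal I}+\|h\|_*\big).\end{aligned}\tag{18}$$

All these bounds are uniform in $h$.

Since $\eta\ge\sigma^{-1}N^{-1/2}$, we have $\eta/\sigma\le\sqrt N\eta^2$. The first hypothesis of Lemma 3 thus implies (10), and the second also implies $\eta=o(\sigma^2)$. Under the respective hypotheses, the remainders in (16) and (18) are $o_p(N^{-1/2})\|h\|_{\mathcal I}$. The normal limits follow from (9). By (5), the Frobenius errors are $O_p(\sigma^{-2}N^{-1/2})=o_p(1)$. ∎

## Appendix C. Proof of Theorem 2

Here $e=\hat P_{\rm MM}-P$ and $\eta=\sigma^{-2}N^{-1/2}$. Constants may also depend on $P$ and $b$.

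We use the following result of Han and Marcus [16], applied to the positive Markov chain $(x_k,y_k)$. For positive $P$ and $B$, the logarithm of the predictor given the infinite past is analytic in $(P,B)$, with values in a Banach space of Hölder functions of the observation sequence. The stationary output law is analytic with values in the dual space. No rank condition on $B$ is needed.

### A. Limit of the moment estimate

The map $A\mapsto B_\sigma AB_\sigma$ is a bijection of the affine space $\{\mathbf 1^TA\mathbf 1=1,\ A\mathbf 1=A^T\mathbf 1\}$. The matrix $\hat M$ lies within $O(1/N)$ of that space. The minimizer under the equality constraints is therefore $B_\sigma^{-1}(\hat M+O(1/N))B_\sigma^{-1}$. Since $\eta\to0$, it satisfies the inequality constraints with probability tending to one.

We have $\sigma B_\sigma^{-1}\to W$ and $W\mathbf 1=0$. With $M$ the true pair matrix, it follows that

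$$e/\eta=\operatorname{diag}(\pi)^{-1}\,W\sqrt N(\hat M-M)W+o_p(1).$$

The central limit theorem for bounded functions of uniformly positive finite chains is uniform in the chain. Hence $e/\eta\to_d\Gamma$, a centered Gaussian matrix whose covariance can be computed at $\sigma=0$.

At $\sigma=0$, conditionally on the sequence $z(y_k)$, the observations are independent and uniform on the level sets of $z$. For $f,g$ in the range of $W$, the products $f(y_k)g(y_{k+1})$ are therefore uncorrelated at distinct times. At equal times, their covariance form is a positive multiple of $\langle f,f'\rangle\langle g,g'\rangle$.

Thus $\Gamma$ is nondegenerate on the space $\{\operatorname{diag}(\pi)^{-1}W\Delta W\}$. That space contains

$$e_P=\operatorname{diag}(X\pi)^{-1}(a\otimes a).$$

### B. A nearly flat direction

Put $G=u\otimes a$ and $h_1=PG-GP$. We have $G\mathbf 1=0$, and at $\sigma=0$ the matrix $G$ commutes with every $D_y$. For small $\delta$, conjugating a positive transition matrix by $I+\delta G$ therefore preserves all stationary word probabilities.

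Let $q$ denote the infinite-past predictor at $\sigma=0$. Differentiate this invariance in $\delta$, and then in the transition matrix. This gives

$$\dot q(h_1)=0,\qquad \ddot q(\Delta,h_1)=\dot q(G\Delta-\Delta G).\tag{19}$$

By analyticity in $\sigma$, the first identity implies that under $B_\sigma$,

$$\|h_1\|_{\mathcal I}\le C\sigma.\tag{20}$$

With $h_2=a\otimes a$, define two quadratic forms at $\sigma=0$:

$$\tau_1(\Delta)=\mathbb E\sum_y\frac{\dot q(\Delta)\,\ddot q(\Delta,h_1)}{q},\qquad \tau_2(\Delta)=\mathbb E\sum_y\left(\frac{\ddot q(\Delta,\Delta)}2-\frac{\dot q(\Delta)^2}{q}\right)\frac{\dot q(h_2)}q.$$

### C. The quadratic forms do not vanish

**Lemma 6.** For almost every positive stochastic $P$, both $\tau_1(e_P)$ and $\tau_2(e_P)$ are nonzero.

*Proof.* Both are analytic on the connected set of positive stochastic matrices, so one example suffices. Take

$$P=\mathbf 1\otimes\mathbf 1+\rho\,a\otimes a+t(z\otimes a+a\otimes z),$$

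with small $\rho,t>0$. Then $\pi$ is uniform and $e_P=a\otimes a$. Since $Ge_P-e_PG=G$, (19) gives $\ddot q(e_P,h_1)=\dot q(G)$. It is therefore enough to differentiate the predictor of $P+\delta G$ in $\rho$ and $\delta$.

Let $m$ and $r$ be the predictive means of $z$ and $a$, so that $q(y)=(1+bz_ym)/X$. For an observation $y$, put $\zeta=bz_y$ and $\omega=1+\zeta/\sqrt{X-1}$. Both $u$ and the entrywise square of $z$ lie in the span of $\mathbf 1$ and $z$. Bayes' rule thus gives the closed recursion

$$m^+=\frac{t\omega r}{1+\zeta m},\qquad r^+=\frac{\rho\omega r+t\{m+\zeta(1+c_1m)\}+\delta\omega(\bar u+c_2m)}{1+\zeta m},$$

where $\bar u=(X-1)/X$ and $c_1,c_2$ are real numbers depending only on $X$.

For small complex $\rho,t,\delta$, this recursion is a contraction near the origin. Its stationary solution is holomorphic and satisfies

$$m^+=t\big[\omega(t\Xi+\delta\Theta)+O((|t|+|\delta|)^2)\big].$$

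Numbering the preceding observations backwards in time,

$$\Xi=\sum_{j\ge0}\rho^jT_j,\qquad T_j=\omega_1\cdots\omega_j\zeta_{j+1},\qquad \Theta=\bar u\sum_{i\ge1}\rho^{i-1}\omega_1\cdots\omega_i.$$

At $t=0$, the observations are independent and uniform. Write $\mathbb E_0$ for expectation under this law. As $t\to0$ with $\rho$ fixed,

$$\frac{\tau_1(e_P)}{t^3}\to b^2\,\mathbb E_0\omega^2\ \mathbb E_0[\Theta\,\partial_\rho\Xi],\qquad \frac{\tau_2(e_P)}{t^4}\to\frac{b^2}2\,\mathbb E_0\omega^2\ \mathbb E_0[\partial_\rho\Xi\,\partial_\rho^2\Xi].$$

We have $\mathbb E_0\zeta=0$, $\mathbb E_0\omega=1$ and $\mathbb E_0\omega\zeta>0$. Hence $\mathbb E_0[\omega_1\cdots\omega_iT_j]$ is zero for $i\le j$ and positive for $i>j$, so the first limit is positive. The $T_j$ are orthogonal and nonzero, so the second limit is positive too. ∎

Fix a $P$ for which Lemma 6 holds. Each $\tau_j(\Gamma)$ is a nonzero quadratic form in a nondegenerate Gaussian vector. It is nonzero almost surely, and

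$$\Pr[|\tau_j(\Gamma)|>x]\ge c\exp(-Cx),\qquad x\ge0.\tag{21}$$

### D. Failure of efficiency

In part 1 we have $\eta=o(\sigma^2)$, so (17) holds and the Hessian is negative definite with probability tending to one. In part 3 we have $\eta=o(\sigma)$. In both cases (10) holds and $N^{-1/2}=o(\eta)$.

Expand the sum in (14), and the sum in (15) evaluated at $(e,h)$, to second order in $e$. For fixed $h$, the remainders are $O(\|e\|_F^3)$ by Lemma 5. The coefficients are averages of bounded functions with derivative forgetting, so they obey a law of large numbers. Their means converge to the values at $\sigma=0$. For $h=h_1$, the sum in (14) is $o_p(\eta^2)$ by (20). We obtain

$$-H_e(e_{\rm NR},h_1)=g_0(h_1)+\tau_1(e)+o_p(\eta^2),$$

$$J_e(e_{\rm GN},h_2)=g_0(h_2)+\tau_2(e)+o_p(\eta^2).$$

Write $e_1=e_{\rm NR}$ and $e_2=e_{\rm GN}$. Equations (18) and (16) give

$$\|e_1\|_{\mathcal I}=O_p(N^{-1/2}+\eta^2/\sigma),\qquad \|e_2\|_{\mathcal I}=O_p(N^{-1/2}+\eta^2).\tag{22}$$

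By (13), (17), (20) and (22), we may replace $-H_e$ and $J_e$ by $\mathcal I$. The result is

$$\frac{\sqrt N\,\mathcal I(e_j,h_j)}{\|h_j\|_{\mathcal I}}=Z_N+\Lambda_N\big(\tau_j(e/\eta)+o_p(1)\big),\qquad \Lambda_N=\frac{\sqrt N\eta^2}{\|h_j\|_{\mathcal I}},\tag{23}$$

where $Z_N\to_d\mathcal N(0,1)$. For $j=1$ we have $\Lambda_N\ge c(N\sigma^{10})^{-1/2}$, and for $j=2$ we have $\Lambda_N\ge c(N\sigma^8)^{-1/2}$.

Pass to a subsequence on which $\Lambda_N\to\Lambda\in(0,\infty]$. Efficiency would make the left side of (23) asymptotically standard normal. If $\Lambda=\infty$, it instead diverges in probability. If $\Lambda<\infty$, a joint subsequential limit would express $\Lambda\tau_j(\Gamma)$ as a difference of two standard normal variables. Such a difference has tails at most $C\exp(-cx^2)$, whatever their dependence, which contradicts (21). This proves parts 1 and 3.

### E. Size of the Frobenius error

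At $\sigma=0$, the span of the filters contains $\pi$ and is invariant under $P$ and $P\operatorname{diag}(\mathbf 1-u)$. It therefore contains $(\mathbf 1-u)^TP^j$ for every $j\ge0$. The first $X$ of these vectors are independent for almost every $P$, because their determinant is a polynomial that is nonzero at a cyclic permutation.

For such $P$, some $X$ filters form a basis, which stays well conditioned for small $\sigma$. With (5), this gives

$$\|\Delta\|_F\le C\|\Delta\|_*\le C\sigma^{-1}\|\Delta\|_{\mathcal I}.\tag{24}$$

In particular, $\operatorname{tr}\mathcal I^{-1}=O(\sigma^{-2})$.

Now suppose that $N\sigma^{10}\to0$, so that $N^{-1/2}=o(\eta^2/\sigma)$. By (22) and (23), $\|e_1\|_{\mathcal I}$ has exact order $\eta^2/\sigma$, meaning that the ratio and its reciprocal are both $O_p(1)$. Taking $h=e_1$ in (18) gives

$$(1+o_p(1))\|e_1\|_{\mathcal I}^2\le O_p(N^{-1/2}+\eta^2)\|e_1\|_{\mathcal I}+O_p(\eta^2)\|e_1\|_F.$$

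The first term on the right is negligible compared with the left side. Hence $\|e_1\|_F$ has order at least $\eta^2/\sigma^2$, and (24) gives the matching upper bound. Since $\eta^2/\sigma^2=\sigma^{-6}/N$, part 2 follows. ∎
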